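\documentclass[11pt]{article}
\usepackage[height=22cm,width=17cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}

\title{On the Identifiability of Mixtures of Product Measures\\ from the Rankings of Their Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of $K$ product measures is identifiable from about $\log K$ variables if its parameters are generic, whereas a guarantee for all parameters needs $2K-1$ separable variables. A separable variable ranks the components by their frequencies. We ask which rankings force identifiability, whatever the values of the frequencies and the weights. Suppose that each of $L$ variables ranks the components in $q$ of its states, with $q$ fixed. We prove that there is a sharp threshold at $L=(1+o(1))\log_{q+1}K$. Below it, no choice of rankings forces identifiability. Above it, for almost every choice of rankings, \emph{every} mixture with these rankings is identifiable. From the threshold up to $L=2K-2$, the exceptional choices form a fraction $\exp(-(q/2+o(1))L^2\log L)$ of all choices. We also give an explicit condition on the rankings which forces identifiability and can be met with $O(\sqrt K\log K)$ variables. The main step is a lower bound on the codimension of the non-identifiable configurations, which holds almost down to the parameter count.
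\end{abstract}

\section{Introduction}

Data from a population with hidden subpopulations are often described by a law of the form
\[
\mathbb{P}=\sum_{k=1}^K w_k\bigotimes_{\ell=1}^L\mathbb{P}_{k\ell},
\]
where $w_k$ is the share of the $k$th subpopulation and $\mathbb{P}_{k\ell}$ is the distribution, on $M$ states, of the $\ell$th variable within it. Estimates of these parameters are meaningful only if $\mathbb P$ determines them up to a relabeling of the components. This property is called identifiability, and two kinds of guarantee are known for it.

The first kind is generic. Allman, Matias and Rhodes \cite{AMR} showed that $2\lceil\log_MK\rceil+1$ variables suffice outside a set of parameters of measure zero. Bocci, Chiantini and Ottaviani \cite{BCO} and Casarotti and Mella \cite{CM} reduced this to $\log_MK+O(\log\log K)$, essentially the bound imposed by counting parameters. These results do not say where the exceptional set lies.

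The second kind holds in the worst case. Tahmasebi, Motahari and Maddah-Ali \cite{TMM} call a variable \emph{weakly separable} if some state has $K$ different frequencies in the $K$ components, and \emph{strongly separable} if every state does. They proved identifiability from $2K-1$ strongly or $2K$ weakly separable variables, and gave counterexamples with $2K-2$, for every $M$. The extension by Sidiropoulos and Bro \cite{SB} of Kruskal's theorem \cite{Kr} gives $2K-1$ in both cases, and the algorithm of Gordon et al.\ \cite{GJMRS} uses the same number. Lovitz and Petrov \cite{LP} found a more general criterion in terms of ranks, and Wang and Yuan \cite{WY} strengthened it using nonnegativity and supports. In restricted latent class models, inequalities between frequencies are used together with exact equalities between them \cite{Xu}.

In this paper we study a piece of information that comes with the definition of separability. If $K$ frequencies are different, they put the components in a linear order. The separable models therefore fall into finitely many chambers, one for each list of orders. We call such a list a \emph{profile}. In the counterexample of \cite{TMM}, all the separable variables order the components in the same way. This leads to our question: \emph{in which chambers is every model identifiable?} The generic results do not answer it for any chamber, since a set of measure zero may meet them all. We have not found the question in the literature.

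We show that almost all chambers contain only identifiable models as soon as $L$ exceeds the parameter count bound by a suitable factor $1+o(1)$. In other words, let the orders be random, and let an adversary then choose all the weights and all the frequencies subject to the orders. The number of variables needed is asymptotically the same as for generic parameters. We also find the fraction of exceptional chambers on the logarithmic scale, and we exhibit explicit good chambers with $O(\sqrt K\log K)$ variables.

The proof shows that a set of components which can be exchanged for a different set must satisfy many independent algebraic conditions. A set of large codimension, described by equations of low degree, meets few chambers. The first part builds on Terracini's idea of differentiating a decomposition, which underlies the generic theory \cite{CC,BCO,CM}. The difficulty is that our configurations are not generic. The second part adapts Warren's method of counting sign patterns \cite{Wa,BPR}. We also use the splitting theorem of \cite{LP} and, for the explicit chambers, Forster's bound on sign-rank \cite{Fo}.

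Section 2 formulates the problem and Section 3 states the results. They are proved in Sections 4 and 5, with three lemmas deferred to the appendices.

\medskip
\textbf{Notation.} We write $[n]=\{1,\dots,n\}$. Logarithms without a base are natural. Constants in $O(\cdot)$ may depend on $q$. For finite collections $X,Y$ of real numbers or real vectors, $\Q(X)$ is the field generated by the entries of $X$, and $\td(X/Y)$ is the transcendence degree of $\Q(X,Y)$ over $\Q(Y)$. We put $\td(X)=\td(X/\emptyset)$.

\section{Problem Statement}

A model has $K\ge2$ components and $L'$ variables, each with $M$ states. Its parameter $\theta$ consists of weights $w_k>0$ with sum one and probability vectors $\mathbf f_{k\ell}=(f_{k\ell m})_{m\in[M]}$, whose entries are called frequencies. Its mixture distribution is $\sum_kw_k\,\mathbf f_{k1}\otimes\cdots\otimes\mathbf f_{kL'}$.

\begin{definition}
The parameter $\theta$ is \emph{identifiable} if every parameter with $K$ components and the same mixture distribution is a relabeling of $\theta$. As in \cite{TMM}, the competing parameter may have zero weights.
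\end{definition}

Fix $q\ge1$. We make assumptions only on the first $q$ states of the first $L\ge1$ variables.

\begin{definition}
A \emph{profile} is a list $\sigma=(\sigma_{\ell m})_{\ell\in[L],m\in[q]}$ of linear orders on $[K]$, called rankings. A parameter with $L'\ge L$ and $M\ge q+1$ \emph{follows} $\sigma$ if $f_{k\ell m}<f_{k'\ell m}$ whenever $k$ precedes $k'$ in $\sigma_{\ell m}$.
\end{definition}

After renaming variables and states, a model with $L$ weakly separable variables follows a profile with $q=1$. A model with $L$ strongly separable variables follows a profile with $q=M-1$.

\begin{definition}
A profile is \emph{identifying} if every parameter that follows it is identifiable, for all $L'\ge L$ and $M\ge q+1$. We denote by $\beta_q(K,L)$ the fraction of the $(K!)^{qL}$ profiles that are not identifying.
\end{definition}

\begin{remark}
The profile restricts only the true parameter. A competing parameter need not follow it, or be separable at all. Thus the observer does not have to know the rankings.
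\end{remark}

\section{Main Results}

The worst-case theory says that $\beta_q(K,L)=0$ exactly when $L\ge2K-1$. Our first theorem describes what happens with fewer variables.

\begin{theorem}[Threshold for identifiability from rankings]\label{main}
Fix $q\ge1$.
\begin{enumerate}[(i)]
\item If $(q+1)^L<K(qL+1)$, and in particular if $L\le\log_{q+1}K$, then $\beta_q(K,L)=1$.
\item There is a constant $C=C(q)$ such that, for
\begin{equation}\label{range}
\log_{q+1}K+C\sqrt{\log K\log\log K}\ \le\ L\ \le\ 2K-2,
\end{equation}
we have
\[
\beta_q(K,L)=\exp\Big(-\Big(\frac q2+o(1)\Big)L^2\log L\Big).
\]
Here $o(1)\to0$ as $K\to\infty$, uniformly in $L$.
\end{enumerate}
\end{theorem}

\begin{remark}
It is observed in \cite{TMM} that the worst-case threshold does not depend on $M$, and barely distinguishes weak from strong separability. Both distinctions appear in a typical chamber. The threshold is $(1+o(1))\log_2K$ for $q=1$ and $(1+o(1))\log_MK$ for $q=M-1$.
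\end{remark}

\begin{remark}
The threshold is beyond the reach of the criteria of Kruskal and of Lovitz and Petrov, even if variables are merged into groups. These criteria require $\sum_J(d_J-1)\ge2K-1$, where $d_J\le\min(K,M^{|J|})$ is the rank of the components on the group $J$. With $L$ variables in total, at most one group has more than $L/2$ of them, so the sum is at most $K-1+LM^{L/2}$. For fixed $M$ and $\varepsilon>0$ and large $K$, the criteria therefore certify no model with at most $(2-\varepsilon)\log_MK$ variables.
\end{remark}

\begin{remark}
Suppose that each of $L$ binary variables assigns $K$ prescribed distinct frequencies to the components in an independent random order. There are finitely many outcomes, so generic results say nothing about them. By Theorem \ref{main}, for $L$ above the threshold the model is identifiable with high probability, simultaneously for all weights and all strictly increasing distortions of the frequencies of each variable.
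\end{remark}

Theorem \ref{main} does not provide a test for a given profile. The next result gives a sufficient condition, at the price of more variables. Call $J\subseteq[L]$ \emph{resolving} if, for each $\ell\in J$, one of the rankings $\sigma_{\ell m}$ can be cut into an initial and a final segment, so that any two components are on opposite sides of at least one of these $|J|$ cuts.

\begin{theorem}[An explicit sufficient condition]\label{explicit}
A profile with more than $2\sqrt K+2$ pairwise disjoint resolving sets is identifying.
\end{theorem}

\begin{remark}
A set of $\lceil\log_2K\rceil$ variables is resolving if its $i$th variable sorts the components $k$ by the $i$th binary digit of $k-1$, with ties broken arbitrarily. This gives explicit identifying profiles with $L=(\lfloor2\sqrt K\rfloor+3)\lceil\log_2K\rceil$. We do not know explicit ones with $L=O(\log K)$. We also leave open the second-order term of the threshold, which Theorem \ref{main} places between the orders $\log\log K$ and $\sqrt{\log K\log\log K}$.
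\end{remark}

\section{Proof of Theorem 1}

The proof has four parts. We first reduce non-identifiability to a linear relation between points and state a counting lemma. We then bound the codimension of the configurations that admit such a relation. The last two subsections deduce the upper and the lower bounds on $\beta_q$.

\subsection{Relations and chambers}

Put $N=qL$. A \emph{point} is an element $p=(p_1,\dots,p_L)$ of $(\R^q)^L=\R^N$, and $p_\ell$ is its $\ell$th \emph{block}. The point of component $k$ is $a_k=(f_{k\ell m})_{\ell\in[L],m\in[q]}$. A polynomial on $\R^N$ is \emph{multi-affine} if it is affine in each block. For $J\subseteq[L]$ and a finite set $A$ of points, let
\[
\bu_J(p)=\bigotimes_{\ell\in J}(1,p_\ell),\qquad d_J(A)=\dim\operatorname{span}\{\bu_J(a):a\in A\}.
\]
The entries of $\bu_J(p)$ are the values at $p$ of the multi-affine monomials in the blocks of $J$.

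\begin{definition}
A \emph{relation} is a pair $(A,B)$ of disjoint finite sets of points, with $A\ne\emptyset$ and $|B|\le|A|$, for which there are nonzero real numbers $\lambda_p$ such that
\begin{equation}\label{rel}
\sum_{p\in A\cup B}\lambda_p\,\phi(p)=0
\end{equation}
for every multi-affine $\phi$. If \eqref{rel} is required only for multi-affine $\phi$ of total degree at most $r$, we call $(A,B)$ a \emph{relation of degree $r$}.
\end{definition}

\begin{lemma}\label{reduce}
Suppose that $\theta$ follows a profile and is not identifiable. Then there are a set $S\subseteq[K]$ of size $s\ge L/2+1$ and a relation $(A,B)$ with $A=\{a_k:k\in S\}$, such that
\begin{equation}\label{split}
\sum_i\big(d_{J_i}(A)-1\big)\le2s-2
\end{equation}
for every family of pairwise disjoint sets $J_i\subseteq[L]$.
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

\begin{lemma}\label{count}
Let $Z\subseteq\R^n$ be the common zero set of polynomials of degree at most $d$, $d\ge1$, with rational coefficients. Let $\pi:\R^n\to\R^{s\times\nu}$ be a coordinate projection. Suppose that $\td(\pi(z))\le D$ whenever $z\in Z$ and no column of $\pi(z)$ has two equal entries. Choose $\nu$ linear orders on $[s]$ uniformly and independently. The probability that they are the strict orders of the columns of $\pi(z)$ for some $z\in Z$ is at most
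\[
(15d)^n\,s^{D-s\nu}.
\]
\end{lemma}

\begin{proof}
See Appendix B.
\end{proof}

Each unit of codimension gains a factor $s$ in Lemma \ref{count}, against a loss that is at least exponential in $s\nu$. Generic identifiability supplies only one unit.

\subsection{A bound on the codimension}

Given $s\ge2$, let $h$ be the least integer with $(q+1)^h>2s(N+1)^2$, and put
\begin{equation}\label{rt}
r=q(h+5),\qquad t=N-r.
\end{equation}

\begin{theorem}\label{codim}
Suppose that $t\ge16q$. Let $(A,B)$ be a relation of degree $r$ with $|A|=s$, in which any two points of $A$ differ in every block. Then
\[
\td(A)\le sN-\frac{st^2}{32N}.
\]
\end{theorem}

Equivalently, these configurations $A$ have codimension at least $st^2/(32N)$ in $\R^{sN}$. The proof uses the following lemma, which isolates a point from the others whenever it has enough free coordinates.

\begin{lemma}\label{isolate}
Let $X$ be a finite set of points and let $p$ be a point.
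\begin{enumerate}[(a)]
\item Suppose that $y$ coordinates of $p$ are algebraically independent over $\Q(X)$. Then there are at least $(q+1)^{y/q}$ multi-affine monomials in these coordinates, and their values at $p$ are linearly independent over $\Q(X)$.
\item Suppose that $|X|\le2s$ and $\td(p/X)\ge r$, and let $J\subseteq[L]$ with $|J|\le5$. Then there is a multi-affine $\phi$ of degree at most $r-5$, not involving the blocks of $J$, such that $\phi(p)=1$ and $\phi$ vanishes on $X$ together with its first and second derivatives.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix C.
\end{proof}

We also use derivations of the field $\R$, that is, additive maps $\delta:\R\to\R$ with $\delta(xy)=x\,\delta y+y\,\delta x$. They form a real vector space, act on vectors entrywise, and obey the chain rule for polynomials with rational coefficients. We need one standard fact \cite[Chapter VIII, \S5]{La}:
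\begin{quote}
On the space of derivations with $\delta Y=0$, the linear map $\delta\mapsto\delta X$ has rank $\td(X/Y)$.
\end{quote}

\begin{proof}[Proof of Theorem \ref{codim}]
Let $\bv(x)$ be the vector of all multi-affine monomials of degree at most $r$. Write $\partial_{\ell m}$ for partial derivatives and $\nabla_\eta$ for the derivative in a direction $\eta\in\R^N$. For a point $p$ and a set $X$ of points, define
\[
T_p=\{c\,\bv(p)+\nabla_\eta\bv(p):c\in\R,\ \eta\in\R^N\},\qquad T_X=\sum_{p\in X}T_p .
\]
Then $\dim T_p=N+1$. Pairing the coefficient vector of a multi-affine polynomial of degree at most $r$ with a derivative of $\bv$ at $p$ gives the same derivative of that polynomial at $p$. Put
\[
\kappa=sN-\td(A),\qquad\rho=s+\frac{2N\kappa}{t}.
\]
We will prove that $\rho\ge st/8$. Since $t\ge16$, this gives $2N\kappa/t\ge st/16$, which is the theorem.

\medskip
\emph{Step one: a large part of $A$ is independent to second order.}
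Order $A$ arbitrarily, and let $A'$ consist of the points whose transcendence degree over the preceding points is at least $r=N-t$. These degrees are at most $N$ and add up to $sN-\kappa$ over all of $A$. Hence
\begin{equation}\label{low}
|A\setminus A'|\le\kappa/t.
\end{equation}
We claim that the vectors
\begin{equation}\label{jets}
\bv(a),\qquad\partial_{\ell m}\bv(a),\qquad\partial_{\ell m}\partial_{\ell'm'}\bv(a)\quad(\ell<\ell'),\qquad a\in A',
\end{equation}
are linearly independent. Given a nontrivial dependence, take the last point $a$ that occurs in it, and a derivative of highest order at $a$ with a nonzero coefficient. Let $\psi$ be the product of the zero, one or two factors $x_{\ell m}-a_{\ell m}$ corresponding to this derivative. Take $\phi$ from Lemma \ref{isolate}(b), with $p=a$, with $X$ the preceding points, and with $J$ the blocks of $\psi$. The polynomial $\phi\psi$ pairs to one with the chosen vector and to zero with every other vector in the dependence. This is a contradiction. In particular, the sum $T_{A'}$ is direct.

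\medskip
\emph{Step two: $B$ is nearly generic, and $T_B$ is nearly contained in $T_{A'}$.}
Let $Y$ consist of the points of $A\setminus A'$ and their coefficients $\lambda_a$. For any derivation $\delta$,
\[
\delta(\lambda_p\bv(p))=(\delta\lambda_p)\,\bv(p)+\lambda_p\nabla_{\delta p}\bv(p)\in T_p .
\]
We have $\sum_p\lambda_p\bv(p)=0$. So on the derivations with $\delta Y=0$ we can define a linear map $\Phi$ by
\[
\Phi(\delta)=\sum_{a\in A'}\delta(\lambda_a\bv(a))=-\sum_{b\in B}\delta(\lambda_b\bv(b))\ \in\ T_{A'}\cap T_B .
\]
By step one, $\Phi(\delta)=0$ implies $\delta A=0$. Using \eqref{low} and $t\le N-1$, we obtain
\[
\operatorname{rank}\Phi\ \ge\ \td(A/Y)\ \ge\ sN-\kappa-(N+1)\frac\kappa t\ \ge\ s(N+1)-\rho .
\]
The second expression for $\Phi$ shows that $\operatorname{rank}\Phi\le\td(B)+s$. Also $\dim T_B\le s(N+1)$. Therefore
\begin{equation}\label{two}
\td(B)\ge sN-\rho,\qquad\dim(T_B+T_{A'})-\dim T_{A'}\le\rho .
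\end{equation}

\medskip
\emph{Step three: a subset of $B$ nearly determines the points of $A'$ that it involves.}
For $B'\subseteq B$, let $\Sigma(B')$ be the smallest set $\Sigma\subseteq A'$ such that $T_{B'}\cap T_{A'}\subseteq T_\Sigma$. It exists because $T_{A'}$ is a direct sum, and it grows with $B'$. We claim that
\begin{equation}\label{three}
\td\big(\Sigma(B')/B'\big)\le\rho+qs .
\end{equation}

Write $\Sigma=\Sigma(B')$ and $W=T_{B'}\cap T_{A'}$. By \eqref{two}, $W$ has codimension at most $\rho$ in $T_{B'}$. Choose a basis of $T_{B'}$ with entries in $\Q(B')$. Some $\dim W$ of the coordinates in this basis form a coordinate system on $W$. The vectors of $W$ for which these coordinates are rational are dense in $W$, and each has transcendence degree at most $\rho$ over $B'$. For each $a\in\Sigma$, the vectors with zero component in $T_a$ form a proper subspace of $W$. Hence there is a vector
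\[
\zeta=\sum_{a\in\Sigma}\big(c_a\bv(a)+\nabla_{\eta_a}\bv(a)\big)\in W
\]
with $\td(\zeta/B')\le\rho$ and $(c_a,\eta_a)\ne0$ for all $a\in\Sigma$.

For each $a$ with $\eta_a\ne0$, select a block in which $\eta_a$ is nonzero. Let $Y'$ be the list of the coordinates of these points $a$ in their selected blocks. It has at most $qs$ entries. If $\delta\zeta=0$ and $\delta Y'=0$, then
\[
0=\sum_{a\in\Sigma}\Big((\delta c_a)\,\bv(a)+\nabla_{c_a\delta a+\delta\eta_a}\bv(a)+\nabla_{\eta_a}\nabla_{\delta a}\bv(a)\Big).
\]
Second derivatives of $\bv$ within one block vanish. So this is a combination of the vectors \eqref{jets}, and all its coefficients are zero. If $\eta_a=0$, then $c_a\ne0$, and the first-order terms give $\delta a=0$. Otherwise let $\ell$ be the selected block, and choose $m$ with $(\eta_a)_{\ell m}\ne0$. Since $\delta a_\ell=0$, the coefficient of $\partial_{\ell m}\partial_{\ell'm'}\bv(a)$ is $(\eta_a)_{\ell m}\,\delta a_{\ell'm'}$ for every $\ell'\ne\ell$. Again $\delta a=0$. Thus $\td(\Sigma/\zeta,Y')=0$, and \eqref{three} follows.

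\medskip
\emph{Step four: adding the points of $B$ one at a time.}
Suppose that $\rho<st/8$. We construct sets $\emptyset=B_0\subset B_1\subset\dots\subset B_{\lceil s/2\rceil}\subseteq B$ with $|B_j|=j$, and write $\Sigma_j=\Sigma(B_j)$. For $j<s/2$, \eqref{two} and \eqref{three} give
\[
\td(B/B_j\cup\Sigma_j)\ \ge\ (s-j)N-2\rho-qs\ \ge\ (s-j)N-\frac{st}2\ \ge\ (s-j)\,r .
\]
Since $|B\setminus B_j|\le s-j$, some $b\in B\setminus B_j$ satisfies $\td(b/B_j\cup\Sigma_j)\ge r$. We put $B_{j+1}=B_j\cup\{b\}$.

At most $s/3$ of these additions enlarge $\Sigma_j$ by three or more points. So for at least $s/6$ of them, the set $R=\Sigma_{j+1}\setminus\Sigma_j$ has at most two points. Fix such an addition, and consider any vector
\[
\xi=c\,\bv(b)+\nabla_\eta\bv(b)\ \in\ T_b\cap(T_{B_j}+T_{A'}).
\]
Subtracting a suitable vector of $T_{B_j}$ from $\xi$ leaves a vector of $T_{B_{j+1}}\cap T_{A'}$. Consequently
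\begin{equation}\label{xi}
\xi\in T_{B_j}+T_{\Sigma_j}+T_R .
\end{equation}

We can choose distinct blocks $\ell(a)$, for $a\in R$, such that $a$ and $b$ differ in block $\ell(a)$. Indeed, each $a\in R$ differs from $b$ in some block. If $|R|=2$, then in each of the $L\ge2$ blocks at least one point of $R$ differs from $b$, because the two points differ there from each other. Let $\alpha_a$ be an affine function of block $\ell(a)$ with $\alpha_a(a)=0$ and $\alpha_a(b)=1$.

Let $\Gamma$ be the space of linear forms $\gamma$ in the coordinates outside the blocks $\ell(a)$ that satisfy $\gamma(a-b)=0$ for all $a\in R$. It is defined by at most two linear equations. So $\dim\Gamma\ge N-2q-2$, and $\Gamma$ is spanned by forms involving at most three coordinates. For such a form, put
\[
\psi(x)=\gamma(x-b)\prod_{a\in R}\alpha_a(x).
\]
This polynomial is multi-affine, has degree at most three, and involves at most five blocks. It vanishes on $R$ together with its first derivatives, since two of its factors vanish at each point of $R$. Take $\phi$ from Lemma \ref{isolate}(b), with $p=b$, with $X=B_j\cup\Sigma_j$, and with $J$ the blocks of $\psi$. By \eqref{xi}, $\phi\psi$ pairs to zero with $\xi$. Direct computation at $b$ shows that the pairing equals $\gamma(\eta)$.

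Hence all of $\Gamma$ vanishes at $\eta$, and $T_b\cap(T_{B_j}+T_{A'})$ has dimension at most $2q+3$. The addition of $b$ therefore raises $\dim(T_{B_j}+T_{A'})$ by at least $N-2q-2\ge3t/4$. Summing over these additions and using \eqref{two}, we get $\rho\ge(s/6)(3t/4)=st/8$, a contradiction.
\end{proof}

\subsection{Proof of the sufficiency part of Theorem 1}

We prove the upper bound on $\beta_q(K,L)$ in (ii). Let $\sigma$ be a uniformly random profile. Its restriction to any $S\subseteq[K]$ is again uniform. Let $P_s$ be the probability that some parameter following $\sigma$ satisfies the conclusion of Lemma \ref{reduce} with a set of size $s$. Then
\[
\beta_q(K,L)\le\sum_{L/2<s\le K}P_s .
\]
Throughout, $K$ is large and \eqref{range} holds with $C\ge1$. So $L$ and $s$ are large, and $\log K=O(L)$. By \eqref{rt} and $L<2s$,
\begin{equation}\label{sizes}
r=O(\log s),\qquad t=q(L-\log_{q+1}s)-O(\log L).
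\end{equation}

We first derive a bound for $t\ge16q$. Fix $S$ of size $s$, and consider a relation $(A,B)$ with $A=\{a_k:k\in S\}$. Choose $\omega\in\R^N$ such that the numbers $\omega\cdot p$ are distinct for $p\in A\cup B$, and list these points as $p^1,\dots,p^{s'}$ in increasing order of $\omega\cdot p$. There are at most $(s+1)(2s)^s\le(4s)^s$ possibilities for $s'$ and the positions of the $a_k$ in the list. For each possibility, consider the system
\[
\sum_i\lambda_i\bv(p^i)=0,\qquad\lambda_i\mu_i=1\quad(i\le s'),\qquad y_i^2\;\omega\cdot(p^{i+1}-p^i)=1\quad(i<s')
\]
in the unknowns $p^i,\lambda_i,\mu_i,y_i,\omega$. It has degree at most $r+1$, and at most $2sN+6s+N\le3sN$ unknowns. Every real solution has distinct points and nonzero coefficients, so it gives a relation of degree $r$. Theorem \ref{codim} then verifies the hypothesis of Lemma \ref{count} for the projection onto $(a_k)_{k\in S}\in\R^{s\times N}$. Summing over $S$ gives
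\[
P_s\le K^s(4s)^s\big(15(r+1)\big)^{3sN}s^{-st^2/(32N)} .
\]
By \eqref{sizes}, there is a constant $C_1$, depending only on $q$, such that
\begin{equation}\label{Ps}
\frac{\log P_s}{s}\le C_1L\log\log s-\frac{t^2\log s}{32qL}.
\end{equation}

\emph{Case one: $s>(q+1)^{L/2}$.}
Here $L<3\log K$ and $\log s\ge L/3$. By \eqref{range} and \eqref{sizes}, $t\ge\frac C2\sqrt{\log K\log\log K}$. The right side of \eqref{Ps} is thus at most
\[
\Big(3C_1-\frac{C^2}{384q}\Big)\log K\log\log K .
\]
We choose $C$ so that the bracket is at most $-1$. Then $P_s\le e^{-s}$, and this case contributes at most $2\exp(-2^{L/2})$.

\emph{Case two: $300qL\le s\le(q+1)^{L/2}$.}
Now $t\ge qL/3$, so the right side of \eqref{Ps} is at most
\[
C_1L\log\log s-\frac{L\log s}{288}\le-\frac{L\log L}{300}.
\]
This case contributes at most $2\exp(-qL^2\log L)$.

\emph{Case three: $L/2<s<300qL$.}
This case gives the main term. Fix a large integer $g$, independent of $K$, and fix $\lfloor L/g\rfloor$ disjoint groups $J\subseteq[L]$ of size $g$. Given $S$, call a group \emph{thin} if its rankings, restricted to $S$, are realized by some points $(a_k)_{k\in S}$ whose vectors $\bu_J(a_k)$ span a space of dimension at most $g^2$. For different groups these events are independent.

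To bound the probability of one of them, consider the system
\[
\bu_J(a_k)=\sum_{i=1}^{g^2}c_{ki}\,\mathbf e_i\qquad(k\in S).
\]
Its unknowns are the points $a_k\in(\R^q)^J$, the scalars $c_{ki}$ and the vectors $\mathbf e_i$. It has degree at most $g$ and $O_g(s)$ unknowns. In any solution, choose a set $X$ of at most $g^2$ of the points whose vectors $\bu_J$ span those of all the points. For any other point $a_k$, the entries of $\bu_J(a_k)$ span a space of dimension at most $g^2$ over $\Q(X)$. Lemma \ref{isolate}(a) gives $\td(a_k/X)\le2q\log_2g$. So Lemma \ref{count} applies with $\nu=qg$ and $D=qg^3+2qs\log_2g$. It shows that a group is thin with probability at most
\[
\exp\big(-(g-2\log_2g-o(1))\,qs\log s\big).
\]

If \eqref{split} holds, then at most $2s/g^2\le600qL/g^2$ groups are not thin. Hence at least $(1-600q/g-o(1))L/g$ groups are thin. There are at most $2^L$ choices of these groups, and at most $K^s=e^{O(sL)}$ choices of $S$. With $\varepsilon_g=(600q+2\log_2g)/g$, we obtain
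\[
P_s\le\exp\big(-(1-\varepsilon_g-o(1))\,qL\,s\log s\big)\le\exp\Big(-(1-\varepsilon_g-o(1))\,\frac q2L^2\log L\Big).
\]
Summing over the $O(L)$ values of $s$ changes only the term $o(1)$.

The first two cases are negligible in comparison with this bound. Since $\varepsilon_g\to0$ as $g\to\infty$, the upper bound in (ii) follows.

\subsection{Proof of the necessity part of Theorem 1}

Take $L'=L$ and $M=q+1$.

To prove (i), fix a profile. The parameters that follow it and have positive frequencies form a nonempty open subset of $\R^{K(qL+1)-1}$. Their mixture distributions lie in an affine space of the smaller dimension $(q+1)^L-1$. By invariance of domain, two of these parameters have the same distribution. Neither is a relabeling of the other, because a nontrivial relabeling changes the profile.

For the lower bound in (ii), we embed the alternating binomial example of \cite{TMM} in a larger model. Let $s=\lceil L/2\rceil+1$, so that $s\le K$ and $L\le2s-2$. Consider the profiles in which the components $1,\dots,s$ appear in this order in every ranking. Their fraction is
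\[
(s!)^{-qL}=\exp\Big(-\Big(\frac q2+o(1)\Big)L^2\log L\Big).
\]
We show that none of them is identifying. For $0\le i\le2s-1$, let $\mathbf y(i)$ be the probability vector whose first $q$ entries equal $(i+1)/(4qs)$. The entries of $\mathbf y(i)^{\otimes L}$ are polynomials in $i$ of degree at most $2s-2$. Their differences of order $2s-1$ vanish, that is,
\begin{equation}\label{diff}
\sum_{i=0}^{2s-1}(-1)^i\binom{2s-1}{i}\mathbf y(i)^{\otimes L}=0 .
\end{equation}
Give each component $k\le s$ the frequency vector $\mathbf y(2k-2)$ in every variable, and the weight $c\binom{2s-1}{2k-2}$. Give each remaining component the weight $c$, and place its first $q$ frequencies in $(0,1/q)$ as the profile requires. Choose $c$ so that the weights sum to one.

Now replace $2k-2$ by $2k-1$ in the frequencies and weights of the first $s$ components. By \eqref{diff}, the mixture distribution does not change. The new parameter is not a relabeling of the old one, since it does not use $\mathbf y(0)$. This completes the proof of Theorem \ref{main}. \qed

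\section{Proof of Theorem 2}

We use the following theorem of Forster \cite{Fo}. If a real $s\times n$ matrix has no zero entry and $H$ is its matrix of signs, then its rank is at least $\sqrt{sn}/\|H\|$, where $\|H\|$ is the spectral norm.

Suppose that a parameter follows the profile and is not identifiable. Take $S$, $s$ and $A$ from Lemma \ref{reduce}, and let $J$ be a resolving set. For $\ell\in J$, let $m(\ell)$ be the state whose ranking is cut, and let $c_\ell$ be a number strictly separating the frequencies on the two sides of the cut. Consider the $s\times2^{|J|}$ matrix with entries
\[
\prod_{\ell\in I}\big(f_{k\ell m(\ell)}-c_\ell\big),\qquad k\in S,\ I\subseteq J .
\]
Its rows are the images of the vectors $\bu_J(a_k)$ under one linear map, so its rank is at most $d_J(A)$.

Since $J$ is resolving, the sign vectors of $(f_{k\ell m(\ell)}-c_\ell)_{\ell\in J}$ are different for different $k$. The sign matrix $H$ therefore consists of $s$ distinct rows of the Walsh--Hadamard matrix of order $2^{|J|}$. These rows are orthogonal, so $\|H\|=2^{|J|/2}$. Forster's theorem gives $d_J(A)\ge\sqrt s$.

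If there are $j$ pairwise disjoint resolving sets, then \eqref{split} yields $j(\sqrt s-1)\le2(s-1)$. As $s\ge2$, it follows that $j\le2\sqrt s+2\le2\sqrt K+2$, contrary to the hypothesis. \qed

\appendix

\section{Proof of Lemma 1}

The points $a_1,\dots,a_K$ are distinct, because $\theta$ follows a profile. We first find some relation with $A\subseteq\{a_1,\dots,a_K\}$.

Take a parameter with the same mixture distribution that is not a relabeling of $\theta$. Denote its weights, frequencies and points by $w'_k$, $f'_{k\ell m}$ and $a'_k$. For a multi-affine monomial $\phi$, the sum $\sum_kw_k\phi(a_k)$ is the probability that certain variables take certain states. Hence the signed measure $\lambda$ that puts mass $w_k$ at each $a_k$ and mass $-w'_k$ at each $a'_k$ annihilates all multi-affine polynomials.

Suppose that $\lambda\ne0$. Let $A$ be the set of the points $a_k$ in its support, and let $B$ be the rest of the support. Each of the $K-|A|$ points $a_k$ outside $A$ coincides with some $a'_j$. So $|B|\le|A|$, and $(A,B)$ is a relation.

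Suppose that $\lambda=0$. After relabeling, $a'_k=a_k$ and $w'_k=w_k$ for all $k$. There are then a variable $\ell\in[L']$ and a state $m$ for which the numbers $c_k=w_k(f_{k\ell m}-f'_{k\ell m})$ are not all zero. Put $j=\ell$ if $\ell\le L$, and $j=1$ otherwise. Comparing the joint distributions of variable $\ell$ and the variables in $[L]\setminus\{j\}$ gives
\[
\sum_kc_k\,\bu_{[L]\setminus\{j\}}(a_k)=0 .
\]
Let $A=\{a_k:c_k\ne0\}$. Choose a vector $e$ supported on block $j$ such that $B=A+e$ is disjoint from $A$. For multi-affine $\phi$, the polynomial $\phi(x)-\phi(x+e)$ is multi-affine and does not involve block $j$. Thus $\sum_kc_k(\phi(a_k)-\phi(a_k+e))=0$, and $(A,B)$ is a relation.

Among all relations with $A\subseteq\{a_1,\dots,a_K\}$, now take one with $|A\cup B|$ minimal, and put $s=|A|$. The vectors $\bu_{[L]}(p)$ of one or two distinct points are linearly independent, so $s\ge2$.

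A finite family of nonzero vectors \emph{splits} if it can be divided into two nonempty parts whose spans meet only in zero. The family $\{\bu_{[L]}(p):p\in A\cup B\}$ does not split. Otherwise \eqref{rel} would hold on each part separately. One of the parts contains at least as many points of $A$ as of $B$, and it would be a smaller relation.

The splitting theorem of Lovitz and Petrov \cite[Theorem 4]{LP} states the following. If a family of at least two nonzero product tensors does not split, and its $i$th factors span a space of dimension $d_i$, then the family spans a space of dimension at least $1+\sum_i(d_i-1)$. Our family is linearly dependent and has at most $2s$ members, so its span has dimension at most $2s-1$. Regard $\bu_{[L]}(p)$ as the product of the factors $\bu_{J_i}(p)$ and one more factor for the remaining blocks. This gives \eqref{split}.

Finally, $d_{\{\ell\}}(A)\ge2$ for every $\ell\in[L]$. Applying \eqref{split} to the singletons gives $L\le2s-2$. \qed

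\section{Proof of Lemma 2}

Let $h_1,\dots,h_E$, where $E=\nu\binom s2$, be the differences of two entries in a common column of $\pi(z)$, regarded as linear forms on $\R^n$. A list of strict orders is determined by the vector $\tau\in\{\pm1\}^E$ of their signs. For each $\tau$ that is realized on $Z$, fix one point realizing it. Choose positive numbers $\varepsilon_1,\dots,\varepsilon_E$, algebraically independent over $\Q$ and smaller than all the values $|h_i|$ at these finitely many points. Then for each realized $\tau$ the set
\[
Z_\tau=\{z\in Z:\tau_ih_i(z)\ge\varepsilon_i\text{ for all }i\}
\]
is nonempty. Choose $z\in Z_\tau$ for which $I=\{i:\tau_ih_i(z)=\varepsilon_i\}$ is as large as possible. The numbers $\varepsilon_i$ with $i\in I$ lie in $\Q(\pi(z))$, so $|I|\le D$.

Let $Y=\{y\in Z:\tau_ih_i(y)=\varepsilon_i\text{ for }i\in I\}$. By the maximality of $I$, the inequalities with $i\notin I$ are strict throughout $Y\cap Z_\tau$. This nonempty set is therefore both open and closed in $Y$, and so contains a connected component of $Y$. Thus $\tau$ is determined by $I$, the signs $(\tau_i)_{i\in I}$, and a component of $Y$.

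By the Milnor--Thom bound \cite{Mi}, the common zero set in $\R^n$ of real polynomials of degree at most $d$ has at most $d(2d-1)^{n-1}$ connected components. The number of realized $\tau$ is therefore at most
\[
(2d)^n\sum_{j\le D}\binom Ej2^j\ \le\ (2d)^ns^D\Big(1+\frac2s\Big)^E\ \le\ (2d)^ns^De^{s\nu}.
\]
Divide by $(s!)^\nu\ge(s/e)^{s\nu}$, and use $s\nu\le n$ and $2e^2<15$. \qed

\section{Proof of Lemma 3}

(a) Suppose that $y_\ell$ of the $y$ coordinates lie in block $\ell$. There are $\prod_\ell(1+y_\ell)$ multi-affine monomials in them. Since $0\le y_\ell\le q$, concavity of the logarithm gives $1+y_\ell\ge(q+1)^{y_\ell/q}$. Distinct monomials in algebraically independent numbers are linearly independent.

(b) Some $r=q(h+5)$ coordinates of $p$ are algebraically independent over $\Q(X)$, and we can select $qh$ of them outside the blocks of $J$. By (a), there are at least $(q+1)^h>2s(N+1)^2$ multi-affine monomials in the selected coordinates. Their degree is at most $qh\le r-5$.

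Vanishing on $X$ with the first and second derivatives imposes at most $2s(N+1)^2$ homogeneous linear conditions, with coefficients in $\Q(X)$, on a combination of these monomials. So there is a nonzero solution with coefficients in $\Q(X)$. By (a), its value at $p$ is not zero, and we divide by this value. \qed

\end{document}
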